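# The Price of Strictness for Steiner Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of boosted sampling for stochastic Steiner trees without a root needs a Steiner forest algorithm that is *strict*: demands withheld from the algorithm must be able to pay, out of their shares of the optimum, for being connected afterwards. With a root, every algorithm has constant strictness. Without one, this is known only for particular algorithms, all of approximation ratio at least 2. We ask how much of the approximation ratio has to be given up for strictness.

We give a randomized procedure that looks only at the graph and a forest, and raises the cost of the forest by a factor of at most $1+\varepsilon$. It makes *any* Steiner forest algorithm $O(\log 1/\varepsilon)$-strict in expectation, even when arbitrarily many pairs are withheld. Conversely, every $(1+\varepsilon)$-approximation algorithm for general graphs, whatever its running time, has strictness $\Omega(\log 1/\varepsilon)$, even when a single pair is withheld. Thus constant strictness is compatible with a polynomial-time ratio below 2, but not with exact optimality.

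## 1 Introduction

A network built for today's demands should be cheap to extend when new ones arrive. In two-stage stochastic optimization this is the objective itself: we buy edges knowing only a distribution over demands, and complete the network later at prices inflated by a factor $\sigma>1$. The boosted sampling method [2] draws demands from the distribution and builds a deterministic solution for them. Gupta and Pál [1] showed that for Steiner trees without a root, the deterministic problem to solve is Steiner forest. Two parameters of the Steiner forest algorithm govern the result.

- Its *approximation ratio* $\alpha$ controls the first-stage cost.
- Its *strictness* $\beta$ controls the second-stage cost. Roughly, an algorithm is $\beta$-strict if the optimum can be divided among the demands so that any demands left out of the input can be connected afterwards for $\beta$ times their share.

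The algorithm of [1] obtains strictness by overbuilding, with $\alpha=\gamma+1$ and $\beta=4\gamma/(\gamma-2)$ for any $\gamma>2$. Its bound on $\beta$ diverges as $\alpha$ falls to 3. Later work obtained constant strictness at $\alpha=2$ [5]. Is there a ratio at which strictness must diverge for every algorithm? If so, where is it, and how fast is the divergence?

**Our results.** The divergence occurs at $\alpha=1$, and it is logarithmic.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is a randomized procedure $\mathsf{Extend}$, running in expected polynomial time, that takes a graph and a network $F$ and always returns a network $F^+\supseteq F$ with $c(F^+)\le(1+\varepsilon)c(F)$. Any Steiner forest algorithm followed by $\mathsf{Extend}$ is $O(\log 1/\varepsilon)$-strict in expectation. The cost shares do not depend on the algorithm.*

**Theorem 2.** *For every sufficiently small $\varepsilon>0$ there is an instance of size $\mathrm{poly}(1/\varepsilon)$ on which every $(1+\varepsilon)$-approximation algorithm has strictness $\Omega(\log 1/\varepsilon)$. This holds for randomized algorithms of unbounded running time, and even if only one pair is withheld.*

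Applied to the 1.994-approximation of Gupta and Traub [11], Theorem 1 gives a randomized $O(1)$-strict algorithm of ratio 1.995. To our knowledge, no algorithm of ratio below 2 was known to have constant strictness. Applied to the approximation scheme for planar graphs [12], it gives ratio $1+\varepsilon$ and strictness $O(\log1/\varepsilon)$ on those graphs. Theorem 2 shows that an exact algorithm has strictness $\Omega(\log n)$ on some instances of size $n$.

For the stochastic problem, the first-stage cost can be approximated essentially as well as deterministic Steiner forest.

**Corollary 1.** *Consider two-stage stochastic Steiner forest, which includes unrooted stochastic Steiner tree, with a sampling oracle and uniform inflation $\sigma$. Suppose some solution has first-stage cost $Z_0$ and expected inflated second-stage cost $Z_1$. Given an $\alpha$-approximation for Steiner forest and $\varepsilon\in(0,1/2]$, boosted sampling with $\mathsf{Extend}$ and $O(\sigma\varepsilon^{-1}\log\varepsilon^{-1})$ samples has expected cost at most*
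$$(1+2\varepsilon)\alpha\,Z_0+O(\alpha\varepsilon^{-1}\log\varepsilon^{-1})\,Z_1 .$$

**A note on the scope.** The logarithmic upper bound uses randomness. Our deterministic version is $O(1/\varepsilon)$-strict (Remark 2), and we do not know whether it can be improved. Theorem 2 limits strictness, not the approximability of the stochastic problem. Corollary 1 lowers the factor on $Z_0$ at the expense of the factor on $Z_1$.

**Related work.** Strictness was introduced by Gupta, Kumar, Pál and Roughgarden [3]. They, Becchetti et al. [4], and Gupta and Pál [1] obtain it by prolonging the primal-dual algorithm of [7, 8]. Fleischer et al. [5] showed that the unmodified primal-dual 2-approximation is 3-strict for one withheld pair and 4-strict for one withheld group. Gupta and Kumar [6] obtained constant $\alpha$ and $\beta$ for arbitrary withheld sets. Each of these analyses is tied to a particular algorithm. For rooted Steiner tree, by contrast, every algorithm is 2-strict [2, 3].

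We borrow several ideas.

- Moats around the components of a feasible forest appear in Bateni, Hajiaghayi and Marx [12]. Slightly prolonged moats appear in the first better-than-2 approximation, by Ahmadi et al. [10].
- Stopping times proportional to the lengths of pairs come from Könemann, Leonardi and Schäfer [9]. Our Lemma 3 adapts the lonely-layer argument of [1, 3].
- Our random labels are a variant of the partitions of [13, 14].
- Charging to a shrinking reference forest appears in [6]. Gholami et al. [15] do so with an error term proportional to the number of later pairs, as does our Lemma 5.
- The lower bound starts from a high-girth instance used against greedy algorithms [16].

**The extension procedure.** The procedure appears in Figure 1.1. It uses the moat-growing process $\mathsf{Timed}$, reviewed in Section 3. Every component grows a thin moat, and a few random components grow much thicker ones. The thin moats reduce the withheld demands to a skeleton of total length $O(\mathsf{OPT}/\varepsilon)$. The thick ones serve as local roots, and they replace the factor $1/\varepsilon$ by its logarithm.

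> Let $\delta$ be the largest power of $1/2$ with $\delta\le\varepsilon/24$.
>
> 1. Independently for each component $C$ of $(V,F)$, draw an integer $g_C\ge0$ with $\Pr[g_C\ge k]=4^{-k}$. Give every vertex of $C$ the *lifetime* $T_C=4\delta\,2^{g_C}c(C)$.
> 2. If $\sum_C T_C>12\delta\,c(F)$, return to Step 1.
> 3. Run $\mathsf{Timed}(G/F,T)$. Add to $F$ a minimal part of the merge forest that connects each class.

**Fig. 1.1.** Procedure $\mathsf{Extend}(G,F)$

## 2 Notation and preliminaries

Let $G=(V,E)$ be a connected graph with edge costs $c_e\ge0$. A *network* is a set of edges. A Steiner forest instance consists of $G$ and a multiset $D$ of pairs $i=(s_i,t_i)$. A group of terminals is represented by pairing one of its members with each of the others. The *length* $\ell_i$ of a pair is the distance between its ends in $G$. Pairs of length zero can be connected for free, and we ignore them.

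We write $\mathsf{OPT}_G(D)$ for the least cost of a network that connects every pair of $D$, and $\mathsf{OPT}$ for this value on the instance at hand. For a set $R$ of edges or pairs, $G/R$ is obtained by adding a zero-cost edge between the ends of each member of $R$. An edge *leaves* a vertex set if exactly one of its ends is in the set. For numbers $x_i$ indexed by pairs, we write $x(X)=\sum_{i\in X}x_i$.

**Definition 1.** *A Steiner forest algorithm $\mathcal A$ is $\beta$-strict if for every instance $(G,D)$ there are shares $\xi_i\ge0$ with $\xi(D)\le\mathsf{OPT}$ such that*
$$\mathbf E\big[\mathsf{OPT}_{G/\mathcal A(D\setminus X)}(X)\big]\le\beta\,\xi(X)\qquad\text{for all }X\subseteq D. \tag{2.1}$$
*The expectation is over the coins of $\mathcal A$.*

*Remark 1.* In [1], the set $X$ is a single group. Theorem 1 allows every $X$, and Theorem 2 needs only $|X|=1$, so both apply to that notion as well. Computing the augmentation by [7, 8] loses a factor of 2. The shares are used only in the analysis and need not be computed.

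Corollary 1 follows from Theorem 1 by the symmetry argument of [2], which we give in Appendix A.

## 3 The Algorithm $\mathcal A$ and the Cost Shares $\xi$

We first review the process $\mathsf{Timed}(G,T)$ of [1, 3], where $T:V\to\mathbb R_{\ge0}$. Each vertex $v$ has a radius $y_v$, initially zero. An edge $uv$ is *tight* if $y_u+y_v\ge c_{uv}$, and the *clusters* are the components formed by the tight edges. A vertex $v$ is *active* at time $\tau$ if $\tau<T(v)$, and a cluster is active if it contains an active vertex. All radii in active clusters grow at unit rate.

Two vertices are related if at some time both are active and lie in the same cluster. The *classes* of the run are those of the equivalence relation this generates. As clusters merge, we add tight edges to a *merge forest* $M$ so that it always contains a spanning tree of each cluster. The following standard facts are proved in Appendix A.

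**Lemma 1.**

*(a) For each edge $e$, the integral over time of the number of active clusters that $e$ leaves is at most $c_e$, with equality if $e\in M$.*

*(b) A cluster that meets a class $Q$, but contains no active vertex of $Q$, contains all of $Q$.*

*(c) At each time, every cluster of $\mathsf{Timed}(G,T)$ lies in a cluster of $\mathsf{Timed}(G/R,T)$. Hence every class of the first run lies in a class of the second.*

*(d) Suppose $W\subseteq M$ never has exactly one edge leaving an inactive cluster. Then $c(W)\le2\int k_W(\tau)\,d\tau$, where $k_W(\tau)$ counts the active clusters left by an edge of $W$.*

**The Algorithm $\mathcal A$:** Run any Steiner forest algorithm to get $F$, and return $F^+=\mathsf{Extend}(G,F)$.

Since $\mathbf E[2^{g_C}]=3/2$, we have $\mathbf E[\sum_CT_C]=6\delta c(F)$. So Step 2 accepts with probability at least $1/2$. By Lemma 1(b), an inactive cluster splits no class, so the minimal forest of Step 3 satisfies the hypothesis of Lemma 1(d). Each active cluster contains a whole active component of $F$. The added edges therefore cost at most
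$$2\sum_CT_C\le24\delta\,c(F)\le\varepsilon\,c(F).$$

We call the classes of the run in Step 3 *blocks*. Let $H$ be obtained from $G/F$ by adding zero-cost edges between all vertices of the same block. Each block is connected in $F^+$, so $\mathsf{OPT}_{G/F^+}(X)\le\mathsf{OPT}_H(X)$ for every $X$.

**The Cost Shares $\xi$:** The shares have two parts, $a$ and $b$, which depend only on $G$, $D$ and $\delta$.

Call a pair $i$ *awake* at time $\tau$ if $\tau<\delta\ell_i$. Let $\theta(v)$ be the maximum of $\delta\ell_i$ over the pairs of $D$ with an end at $v$, or zero if there are none. The *reference run* is $\mathsf{Timed}(G,\theta)$. In this run, each active cluster charges at unit rate the lowest-numbered awake pair with an end in it. Let $a_i$ be the total charge to pair $i$.

Next regard $D$ as a multigraph on the classes of the reference run, and choose a spanning forest $B\subseteq D$, the *skeleton*. A network that connects each reference class and each pair of $B$ connects all of $D$. Root the trees of $B$, and name the ends of each $i\in B$ so that $s_i$ lies in the child class. The vertices $s_i$, $i\in B$, then lie in distinct reference classes.

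For an integer $j$ let $L_j=\delta^{-j}$. Define the $j$th *window* $B_j$ and the graph $G_j$ by
$$B_j=\{i\in B:L_{j-1}<\ell_i\le L_j\},\qquad G_j=G\Big/\bigcup_{h<j}B_h .$$
Fix an optimal forest $W_j$ for $B_j$ in $G_j$. Let $d_j$ denote distance in $G_{j+1}$, where each pair of $B_j$ is a single point.

For each nonempty window, make three independent random choices:

- *mark* each pair of $B_j$ independently with probability $q=\delta^6/4$;
- order $B_j$ uniformly at random;
- draw $\rho$ uniformly from $[1,2)$.

Let $\Delta_0$ be a power of two smaller than every positive edge cost. The *scales* of the window are the powers of two $\Delta$ with $\Delta_0\le\Delta\le L_j$.

At scale $\Delta$, a vertex *sees* the pairs of $B_j$ within $d_j$-distance $r_\Delta=\rho\Delta/16$ of it. Its *label* is $*$ if it sees a marked pair. Otherwise its label is the earliest pair it sees, or $\bot$ if it sees none. An edge $e\in W_j$ is *cut* if its ends have different labels or $c_e>\Delta/2$.

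By a fixed rule, choose a minimal set $A_\Delta\subseteq B_j$ which, viewed as edges and added to the uncut edges of $W_j$, connects every pair of $B_j$. For $i\in B_j$ define
$$b_i=2qL_j+4\sum_\Delta\Delta\cdot\Pr[i\in A_\Delta], \tag{3.1}$$
and put $b_i=0$ for $i\notin B$. Finally, let $\xi_i$ be proportional to $16a_i+2b_i$, scaled so that $\xi(D)=\mathsf{OPT}$.

Our main technical result is the following.

**Theorem 3.** *We have $a(D)+b(D)=O(\log1/\delta)\cdot\mathsf{OPT}$. Moreover, let $X\subseteq D$, let $F$ be any network connecting $D\setminus X$, and construct $H$ from a single draw of Step 1, omitting Step 2. Then*
$$\mathbf E[\mathsf{OPT}_H(X)]\le16a(X)+2b(X).$$

Step 2 conditions on an event of probability at least $1/2$, which at most doubles this expectation. Thus Theorem 3 implies Theorem 1.

## 4 Proving strictness

Fix $D$, $X$ and $F$. We build a network $Y$ in $H$, first connecting the reference classes and then the windows in increasing order. Some purchases will be charged to $X$. The others join long-lived blocks, and the next lemma will bound their cost by a fraction of $c(Y)$.

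A block is *alive* at time $\tau$ if it contains a vertex of lifetime greater than $\tau$. For a network $Y$ in $H$, let $\mu_Y(\tau)$ be the number of blocks alive at $\tau$ that are connected to another such block by $Y$ and the zero-cost edges.

**Lemma 2.** *Every network $Y$ in $H$ satisfies $\int_0^\infty\mu_Y(\tau)\,d\tau\le c(Y)$.*

*Proof.* Consider $\mathsf{Timed}(G/F,T)$ at time $\tau$. For an alive block $Q$, let $S_Q$ be the union of the clusters that meet $Q$. By Lemma 1(b), each of these clusters contains an active vertex of $Q$. They are therefore active, and the sets $S_Q$ of different alive blocks are disjoint. A block that is not alive lies in a single cluster. It follows that no zero-cost edge of $H$ leaves $S_Q$.

If $Q$ is counted by $\mu_Y(\tau)$, then some edge of $Y\cap E$ leaves $S_Q$, and hence leaves an active cluster inside $S_Q$. Different blocks give different clusters. Integrate over $\tau$ and apply Lemma 1(a). $\square$

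### 4.1 Connecting the reference classes

**Lemma 3.** *For every outcome of the lifetimes, some network $Z$ in $H$ connects each reference class and has cost at most $8a(X)$.*

*Proof.* Run $\mathsf{Timed}(H,\theta)$. By Lemma 1(c), it suffices to connect the classes of this run.

Call an active cluster *lonely* if every awake pair with an end in it belongs to $X$, and let $\lambda(\tau)$ be the number of lonely clusters. By Lemma 1(c), each lonely cluster contains an active reference cluster, which must be charging a pair of $X$. Thus $\int\lambda(\tau)\,d\tau\le a(X)$.

At each time, give every active cluster a *center*. This is a vertex of the cluster that is an end of an awake pair, the pair being outside $X$ unless the cluster is lonely. Let $Z$ be a minimal subset of the merge forest such that

1. each class is connected in $Z$; and
2. whenever an edge of $Z$ leaves an active cluster, its inner end is connected in $Z$ to the center of that cluster.

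The whole merge forest has both properties, so $Z$ exists. The path required by property 2 stays inside the cluster, since the merge forest spans the cluster.

We claim that no tree $W$ of $Z$ has exactly one edge $e$ leaving a cluster $C$ that is inactive at some time $\tau$. Suppose it does. Then every path of $Z$ through $e$ has exactly one end in $C$. By Lemma 1(b), property 1 requires no such path.

Now suppose property 2 requires a path through $e$, on account of an edge $f\ne e$ leaving an active cluster $C'$ at time $\tau'$. Both ends of $e$ are in $C'$, so $\tau'>\tau$ and $C\subseteq C'$. The center of $C'$ was active at time $\tau$, so it lies outside $C$. The inner end of $f$ also lies outside $C$, since otherwise $f$ would be a second edge of $W$ leaving $C$. The path thus has no end in $C$, which is impossible. So $e$ can be deleted, contrary to minimality. This proves the claim.

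By property 2, each active cluster is left by at most one tree of $Z$, and that tree contains its center. Applying Lemma 1(d) to each tree gives $c(Z)\le2\int k_Z(\tau)\,d\tau$.

Fix $\tau$. The center of a non-lonely active cluster is an end of an awake pair $i\notin X$. The component of $F$ containing this pair costs at least $\ell_i$, so its lifetime is at least $4\delta\ell_i>4\tau$. The center therefore lies in a block alive at time $4\tau$. Different clusters give different blocks, because blocks are contracted in $H$.

If a tree of $Z$ leaves two or more non-lonely active clusters, all their blocks are counted by $\mu_Z(4\tau)$. If it leaves exactly one, it also leaves a lonely cluster: contracting the clusters turns it into a tree with at least two leaves, and these are active by the claim. Hence $k_Z(\tau)\le\mu_Z(4\tau)+2\lambda(\tau)$. By Lemma 2,
$$c(Z)\le2\big(c(Z)/4+2a(X)\big),$$
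which gives $c(Z)\le 8a(X)$. $\square$

### 4.2 The total of the shares

**Lemma 4.** *We have $\delta\,\ell(B)\le a(D)\le2\,\mathsf{OPT}$. A connected subgraph of $G$ that contains both ends of $k$ pairs of $B_j$ costs at least $k\delta^2L_j$.*

*Proof.* The quantity $a(D)$ is the time integral of the number of active reference clusters. Fix an optimal forest. By Lemma 1(a), the clusters that it leaves contribute at most $\mathsf{OPT}$. Every other active cluster contains a whole tree $W$ of this forest with an awake pair, and $W$ has an awake pair only before time $\delta c(W)$. These clusters contribute at most $\delta\,\mathsf{OPT}$. Thus $a(D)\le2\,\mathsf{OPT}$.

The vertices $s_i$ of the awake pairs of $B$ are active and lie in distinct classes, so they lie in distinct active clusters. This gives $\delta\ell(B)\le a(D)$.

For $k\ge2$, it also shows that the given subgraph leaves $k$ active clusters throughout $[0,\delta L_{j-1}]$. By Lemma 1(a), the subgraph costs at least $k\delta L_{j-1}=k\delta^2L_j$. For $k=1$ it costs more than $L_{j-1}$. $\square$

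Many windows may use the same edge of the optimal forest. The next lemma lets us avoid paying for that edge repeatedly. It says that if a set of short pairs is expensive, then contracting it saves a comparable amount.

**Lemma 5.** *Let $D_1,D_2$ be sets of pairs in any graph $G$. Suppose $|D_2|=m$ and every pair of $D_1$ has length at most $L$. Then*
$$\mathsf{OPT}_G(D_1)\le3\big(\mathsf{OPT}_G(D_1\cup D_2)-\mathsf{OPT}_{G/D_1}(D_2)\big)+3mL .$$

*Proof.* Let $W$ be an inclusion-minimal optimal forest for $D_1\cup D_2$. For $e\in W$, let $v_e\in\mathbb F_2^{D_1\cup D_2}$ indicate the pairs whose paths in $W$ use $e$. These vectors are nonzero. Group edges with equal vectors into *bundles*, and sort the bundles by their total costs $w_1\ge w_2\ge\cdots$.

*The vectors of any $k$ bundles have rank at least $k/3$.* This is the usual density bound for cographic matroids, and we include the argument. Let $J$ contain one edge from each of the $k$ bundles. Remove $J$ from $W$, add all the pairs as edges, and call the resulting components *islands*.

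The vectors of the edges of $J$ leaving an island sum to zero, since each pair's path uses an even number of these edges. Conversely, suppose the vectors of $J'\subseteq J$ sum to zero. Two-color $W$ so that the color changes exactly across $J'$. Both ends of each pair get the same color, so the islands are monochromatic and $J'$ is a sum of island boundaries.

The boundaries thus span all linear dependencies. A nonempty boundary has at least three edges, because the vectors are distinct and nonzero. Each edge is in at most two boundaries. So the dependencies have dimension at most $2k/3$, proving the rank bound.

Now restrict the vectors to the coordinates in $D_1$, which lowers any rank by at most $m$. Scan the bundles in order, and select a bundle when its restricted vector is independent of those already selected. The first $3(m+h)-2$ bundles, if there are that many, include at least $h$ selected ones. Thus the $h$th selected bundle costs at least $w_{3m+3h-2}$, and the union $R$ of the selected bundles satisfies
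$$3c(R)\ge\sum_{k>3m}w_k . \tag{4.1}$$

Take $i\in D_2$. Since the selected restricted vectors are independent, there is a set $I\subseteq D_1$ such that the mod-2 sum of the paths of $I\cup\{i\}$ avoids $R$. Adding the zero-cost edges of $I$ gives an edge set whose only odd-degree vertices are $s_i$ and $t_i$. So $W\setminus R$ connects $D_2$ in $G/D_1$, and
$$c(R)\le\mathsf{OPT}_G(D_1\cup D_2)-\mathsf{OPT}_{G/D_1}(D_2). \tag{4.2}$$

Finally, let $W'$ be $W$ without its first $3m$ bundles. Let $I\subseteq D_1$ be minimal such that $W'\cup I$ connects $D_1$. If $|I|>3m$, the paths of some nonempty $I'\subseteq I$ have a mod-2 sum that avoids the deleted bundles. This sum and $I'$ form a subgraph with all degrees even. Then a pair of $I'$ lies on a cycle of $W'\cup I$, contrary to minimality.

Hence $|I|\le3m$. Buying a shortest path for each pair of $I$ gives $\mathsf{OPT}_G(D_1)\le\sum_{k>3m}w_k+3mL$. Combine this with (4.1) and (4.2). $\square$

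**Lemma 6.** $\sum_jc(W_j)\le18\,\mathsf{OPT}$.

*Proof.* Let $\Phi_j$ be the optimum for $B_j\cup B_{j+2}\cup\cdots$ in the graph $G/(B_{j-2}\cup B_{j-4}\cup\cdots)$. Since $G_j$ is a contraction of this graph, Lemma 5 gives
$$c(W_j)\le3(\Phi_j-\Phi_{j+2})+3L_j\,|B_{j+2}\cup B_{j+4}\cup\cdots| .$$
The first terms telescope to at most $3\,\mathsf{OPT}$ for each parity of $j$. A pair $i\in B_h$ contributes at most $3\sum_{j\le h-2}L_j\le6\delta L_{h-1}\le6\delta\ell_i$ to the second terms. By Lemma 4, these contributions total at most $12\,\mathsf{OPT}$. $\square$

**Lemma 7.** *In window $j$,*
$$\sum_\Delta\Delta\,\mathbf E|A_\Delta|\le\Big(20+16\sum_{k=1}^{|B_j|}\frac{(1-q)^k}{k}\Big)c(W_j)\le\Big(20+16\ln\frac1q\Big)c(W_j).$$

*Proof.* After the uncut edges are contracted, $A_\Delta$ is a forest, and the ends of each of its pairs are connected by cut edges. So $|A_\Delta|$ is at most the number of cut edges. It suffices to bound $\sum_\Delta\Delta\Pr[e\text{ is cut at scale }\Delta]$ for one edge $e=uv$ of $W_j$.

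The radius $r_\Delta$ is uniform in $[\Delta/16,\Delta/8)$, and these ranges are disjoint. Hence every fixed interval $I$ satisfies
$$\sum_\Delta\Delta\Pr[r_\Delta\in I]\le16|I| . \tag{4.3}$$
There are three ways for $e$ to be cut.

*The edge is long.* The scales $\Delta<2c_e$ contribute at most $4c_e$.

*Exactly one end has label $*$.* Then $r_\Delta$ lies between the $d_j$-distances of $u$ and $v$ from the set of marked pairs. Given the marks, this is a fixed interval of length at most $c_e$. By (4.3), the contribution is at most $16c_e$.

*The labels differ and neither is $*$.* Sort $B_j$ by $d_j$-distance from $\{u,v\}$, breaking ties in a fixed way. Among the pairs seen by $u$ or $v$, consider the earliest in the random order, and suppose it is the $k$th closest. It is seen by only one end. So $r_\Delta$ lies between its distances from $u$ and $v$, a fixed interval of length at most $c_e$.

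Moreover, each of the $k$ closest pairs is seen by $u$ or $v$. So all of them are unmarked, and the $k$th is the earliest among them. This event has probability $(1-q)^k/k$ and is independent of $\rho$. By (4.3), each $k$ contributes at most $16c_e(1-q)^k/k$. $\square$

### 4.3 Connecting the skeleton

A *hub* of window $j$ is a block that contains a vertex of lifetime at least $4L_j$. The hubs depend on $F$, whereas the shares must not. The following coupling reconciles the two.

**Lemma 8.** *The lifetimes and the random choices of the windows can be coupled so that the choices of each window have their prescribed distribution, and every marked pair of $B_j\setminus X$ lies in a hub of window $j$.*

*Proof.* Fix $j$, and let a component $C$ of $F$ contain $k\ge1$ pairs of $B_j\setminus X$. By Lemma 4, $c(C)\ge k\delta^2L_j$. So $T_C\ge4L_j$ whenever $2^{g_C}\ge1/(k\delta^3)$. For every $x>0$ we have $\Pr[2^{g_C}\ge x]\ge\min\{1,1/(4x^2)\}$. Therefore
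$$\Pr[T_C\ge4L_j]\ge\min\{1,k^2q\}\ge1-(1-q)^k .$$
The right side is the probability that one of the $k$ pairs is marked. We can thus couple their marks with $T_C$ so that any mark implies $T_C\ge4L_j$.

Do this independently for all components, and draw the marks of $X$, the order and $\rho$ independently of everything else. This specifies the choices of window $j$ conditionally on the lifetimes. Generate every window in this way. No independence between windows is needed. $\square$

Start with $Y$ consisting of the network $Z$ of Lemma 3 and all zero-cost edges of $H$. Process the windows in increasing order. During window $j$, call a component of $(V,Y)$ *live* if at least one of the following holds:

- it contains a hub of window $j$;
- it contains $s_i$ for a marked pair $i\in B_j$;
- it *separates* a pair of $B_j$, that is, contains exactly one of its ends.

The window has one round for each scale, in increasing order. In round $\Delta$, as long as two distinct live components are within distance $\Delta$ in $H/Y$, we buy a shortest path between them and add it to $Y$.

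Nothing is bought in round $\Delta_0$. After round $L_j$, every pair of $B_j$ is connected, since otherwise its ends would lie in two live components at distance at most $L_j$. So the final network connects $B$, and hence all of $D$.

**Lemma 9.** *After round $\Delta$ of window $j$, at most $2|A_\Delta\cap X|$ components separate a pair of $B_j$.*

*Proof.* At this moment, distinct live components are more than $\Delta$ apart in $H/Y$. Let $i\in B_j$ be unconnected. Take a path $P$ from $s_i$ to $t_i$ made of uncut edges of $W_j$ and pairs of $A_\Delta$.

All vertices of $P$ have the same label. It is not $\bot$, because $s_i$ sees $i$. If the label is $*$, each vertex of $P$ is within $d_j$-distance $r_\Delta$ of a marked pair. Otherwise each is within $d_j$-distance $2r_\Delta$ of $s_i$. In both cases, each vertex $v$ of $P$ is within $d_j$-distance $\Delta/4$ of a live component.

The same is true for distance in $H/Y$. Follow a shortest path in $G_{j+1}$ from $v$ until it first meets a live component. Each contracted pair used on the way is already connected by $Y$, since earlier windows are finished and an unconnected pair of $B_j$ has both ends in live components.

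So there is a live component $\phi(v)$ within distance $\Delta/4$ of $v$ in $H/Y$, and it is unique. An uncut edge costs at most $\Delta/2$, so the components $\phi$ of its two ends are within distance $\Delta$ and must coincide. Nor does $\phi$ change across a connected pair.

Thus $\phi$ changes along $P$ only at unconnected pairs of $A_\Delta$. Such pairs belong to $X$, and $\phi$ maps each of their ends to the component containing it. Now $\phi(s_i)$ and $\phi(t_i)$ are the two different components that separate $i$. Looking at the first and last changes of $\phi$, we see that each contains an end of a pair of $A_\Delta\cap X$. There are at most $2|A_\Delta\cap X|$ such ends. $\square$

### 4.4 The book keeping

Call a purchase a *hub purchase* if both of the live components it joins contain hubs, and *ordinary* otherwise. From now on $Y$ denotes the final network.

A hub purchase in window $j$ costs at most $L_j$ and reduces the number of components that contain a hub. The number of these purchases is therefore at most the number of hubs that end up connected to another hub. This is at most $\mu_Y(\tau)$ for every $\tau<4L_j$. The intervals $(2L_j,4L_j)$ are disjoint, so by Lemma 2 all hub purchases together cost at most
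$$\sum_j\frac12\int_{2L_j}^{4L_j}\mu_Y(\tau)\,d\tau\le\frac{c(Y)}2 . \tag{4.4}$$

Next consider the number of live components without a hub during window $j$. It never increases, and each ordinary purchase decreases it. Let $n_j$ be the number of marked pairs in $B_j\cap X$. By Lemma 9, round $2\Delta$ makes at most $2|A_\Delta\cap X|+n_j$ ordinary purchases, each of cost at most $2\Delta$. The ordinary purchases of the window therefore cost at most
$$4\sum_\Delta\Delta\,|A_\Delta\cap X|+2L_jn_j .$$
By (3.1), this has expectation $b(X\cap B_j)$.

Let $O$ be the total cost of the ordinary purchases. Lemma 3 and (4.4) give $c(Y)\le8a(X)+c(Y)/2+O$ in every outcome. Hence
$$\mathbf E[\mathsf{OPT}_H(X)]\le\mathbf E[c(Y)]\le16a(X)+2b(X).$$

Finally, $L_j\le\ell_i/\delta$ for $i\in B_j$. Lemmas 4, 6 and 7 give $a(D)\le2\,\mathsf{OPT}$ and
$$b(D)\le\Big(\frac{4q}{\delta^2}+72\Big(20+16\ln\frac1q\Big)\Big)\mathsf{OPT}=O(\log1/\delta)\cdot\mathsf{OPT}.$$
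This proves Theorem 3, and with it Theorem 1. $\square$

*Remark 2.* Setting every $g_C=0$ makes $\mathsf{Extend}$ deterministic, and Lemma 3 still applies. Connecting the pairs of $B\cap X$ by shortest paths gives an augmentation of cost at most $8a(X)+\ell(B\cap X)$. By Lemma 4, this version is $O(1/\varepsilon)$-strict.

## 5 The lower bound

We construct an instance in which the marginal costs $\mathsf{OPT}(D)-\mathsf{OPT}(D-i)$ add up to a logarithmic multiple of $\mathsf{OPT}(D)$. It consists of many copies of a small high-girth instance, together with a *selector*. The selector connects all pairs but one of a single copy at no extra charge. If any one pair is withheld, its whole copy therefore becomes free.

**The copies.** Fix an integer $r\ge4$. By the theorem of Erdős and Sachs [17], there is a connected cubic graph of girth greater than $2r$ on $n_0=2^{O(r)}$ vertices. Take a spanning tree $W$ and give its edges unit cost.

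The other $n_0/2+1$ edges form a graph of maximum degree at most two, so they contain a matching $P$ of size $p\ge n_0/6$. Regard $P$ as a set of pairs in the graph $W$, and let $w=\mathsf{OPT}_W(P)\le n_0$.

For each $i\in P$, the ends of $i$ are at distance at least $r$ in $W/(P-i)$. Indeed, a simple path with at most $r-1$ tree edges uses at most $r$ matching edges. Together with $i$, it would form a cycle of at most $2r$ edges.

Take $N=n_0^8$ disjoint copies of $(W,P)$, and call their $Np$ pairs the *base pairs*.

**Private paths.** For each base pair $i$ and each other pair $j$ of the same copy, add a new path from $s_j$ to $t_j$, *owned* by $i$. It has $pn_0$ edges of cost $1/p$ each. Thus $i$ owns $m=(p-1)pn_0$ private edges, of total cost $\Pi=(p-1)n_0$. Orient these edges along their paths and name them $x_{i,k}x'_{i,k}$, for $k\in\mathbb Z_m$.

**The selector.** Let $d=\lceil\log_2(Np)\rceil$, and give the base pairs distinct sets $I_i\subseteq[d]=\{1,\dots,d\}$. In the universe $U=\mathbb Z_m\times\{0,1,\dots,d\}$ define
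$$S_{i,k}=\{(k,0)\}\ \cup\ \big(\{k\}\times I_i\big)\ \cup\ \big(\{k-1\}\times([d]\setminus I_i)\big).$$

For each $i$, the $m$ sets $S_{i,k}$ partition $U$. These are the only covers of $U$ by at most $m$ sets. Indeed, the elements $(k,0)$ force exactly one set $S_{i_k,k}$ for each $k$. Covering $\{k\}\times[d]$ then forces $I_{i_{k+1}}\subseteq I_{i_k}$. Going around $\mathbb Z_m$ shows that all $i_k$ are equal.

Let $\kappa=pn_0=\Pi+n_0$ and $\Lambda=(m+3)\kappa$. We add the following to the instance.

- For each $(i,k)$, a new vertex $z_{i,k}$, joined to $x_{i,k}$ by a *stem* of cost $\kappa$.
- For each $u\in U$, a *helper pair* $(h_u,h'_u)$ of new vertices.
- Whenever $u\in S_{i,k}$, two *legs* $h_uz_{i,k}$ and $h'_ux'_{i,k}$ of cost $\Lambda$ each.

Let $D$ consist of the base pairs and the helper pairs, and put
$$K=2|U|\Lambda+m\kappa+\Pi+(N-1)w .$$

**Lemma 10.** *For every base pair $i$, we have $\mathsf{OPT}(D-i)\le K$. Moreover, $K+r-1\le\mathsf{OPT}(D)\le K+n_0$.*

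*Proof.* To serve $D-i$, buy the private paths of $i$ and the stems and legs of the partition $(S_{i,k})_k$. Solve each other copy in its own tree. This costs $K$. Adding the tree of the remaining copy serves $D$.

For the lower bound, let $Y$ connect $D$. Every helper vertex needs a leg, so $Y$ has $2|U|+e$ legs for some $e\ge0$. The *region* of a copy consists of its tree and the private paths attached to it. We associate each stem and leg indexed by $(i,k)$ with the copy of $i$.

At most $2e$ legs of $Y$ are incident to helper vertices that are not leaves of $Y$. So at least $N-2e$ copies have no such leg. In one of these copies, a simple path of $Y$ between two base vertices stays in the region, and uses a private path only in its entirety. A private path costs $n_0\ge w$. Hence $Y$ spends at least $w$ in each such region.

If $e\ge1$, then $\Lambda-2w\ge(m+1)\kappa$ gives
$$c(Y)\ge(2|U|+e)\Lambda+(N-2e)w\ge2|U|\Lambda+(m+1)\kappa+Nw\ge K+n_0 .$$
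This suffices, since $n_0\ge r$. The same bound holds if $e=0$ and $Y$ has more than $m$ stems.

Assume then that $e=0$ and that $Y$ has at most $m$ stems. Each $h_u$ is a leaf attached to some $z_{i,k}$, and its path to $h'_u$ must use the stem at that vertex. So the stems of $Y$ correspond to a cover of $U$. They are therefore the $m$ stems of a single base pair $i$.

For each $k$, the helper pair of $(k,0)$ now shows that $x_{i,k}$ is connected to some $x'_{i',k}$ by tree and private edges of $Y$. We claim that $Y$ omits at most one edge from each private path of $i$. Otherwise take two successive omitted edges on one such path, the later being $x_{i,k}x'_{i,k}$. The tree and private edges of $Y$ connect $x_{i,k}$ only to the interior vertices between these two edges. These include neither $x'_{i,k}$ nor any $x'_{i',k}$ with $i'\ne i$, a contradiction.

Thus $Y$ spends at least $\Pi-1$ on the private paths of $i$. It must also connect the pair $i$ itself. This takes either at least $r$ tree edges of its copy, or a whole private path of another owner, which costs $n_0\ge r$. Adding the legs, the stems and the other $N-1$ regions gives $c(Y)\ge K+r-1$. $\square$

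*Proof of Theorem 2.* We have $m\le n_0^3$, $\kappa\le n_0^2$ and $d=O(\log n_0)$. Therefore
$$\mathsf{OPT}(D)\le O(n_0^8\log n_0)+Nn_0=O(Np).$$
Both $\mathsf{OPT}(D)$ and the size of the instance are $2^{O(r)}$. Choose $r=\Theta(\log1/\varepsilon)$ so that $\varepsilon\,\mathsf{OPT}(D)\le1$.

Let $\mathcal A$ have expected cost at most $1+\varepsilon$ times the optimum. For a base pair $i$, the network $\mathcal A(D-i)$ together with any augmentation for $i$ connects $D$. By Lemma 10, the expected cost of the augmentation is at least
$$\mathsf{OPT}(D)-(1+\varepsilon)\mathsf{OPT}(D-i)\ge r-2 .$$
Summing (2.1) over the singletons $X=\{i\}$ gives $\beta\,\mathsf{OPT}(D)\ge Np(r-2)$. Hence $\beta=\Omega(r)=\Omega(\log1/\varepsilon)$. $\square$

## A Additional Proofs

*Proof (Lemma 1).* (a) While $u$ and $v$ are in different clusters, $y_u+y_v$ grows at a rate equal to the number of active clusters that $uv$ leaves. The two vertices are in one cluster by the time this sum reaches $c_{uv}$. For an edge of $M$, they first share a cluster exactly then.

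(b) Let $C$ be such a cluster at time $\tau$, and let $u\in C\cap Q$ be related to $v$. They shared a cluster at a time before $T(u)\le\tau$, so $v\in C$. Repeating this gives $Q\subseteq C$.

(c) Up to the first failure of the containment, every vertex in an active cluster of the first run is in an active cluster of the second. So at that time all radii in the second run are at least as large as in the first. Every edge tight in the first run is then tight in the second, and no failure occurs.

(d) At any time, contracting the clusters turns $W$ into a forest with no inactive leaf. The degrees of its active nodes therefore sum to at most $2k_W(\tau)$. Integrate and use the equality in (a). $\square$

*Proof (Corollary 1).* Let $\mathcal A$ be the $\alpha$-approximation followed by $\mathsf{Extend}$, and let $\beta=O(\log1/\varepsilon)$ be the strictness bound of Theorem 1. Draw $k=\lfloor2\beta\sigma/\varepsilon\rfloor$ scenarios, and buy the output of $\mathcal A$ on their multiset union. In the second stage, augment with the 2-approximation of [7, 8].

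For any $h$ independent scenarios, the given solution's first stage and its $h$ augmentations connect their union. So the expected optimum for this union is at most $Z_0+hZ_1/\sigma$. Our first stage therefore has expected cost at most $(1+\varepsilon)\alpha(Z_0+kZ_1/\sigma)$.

Let $D$ be the union of the $k$ samples and the realized scenario. Sum (2.1) over the $k+1$ choices of one scenario as $X$. The right sides total at most $\beta\,\mathsf{OPT}(D)$, and by symmetry the left sides have equal expectations. Our second stage thus has expected cost at most
$$\frac{2\beta\sigma}{k+1}\Big(Z_0+\frac{k+1}{\sigma}Z_1\Big)\le\varepsilon Z_0+2\beta Z_1 .$$
Adding the two stages proves the corollary. $\square$
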